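# Limits of sum-of-squares certificates for primal-dual portfolio optimization without short selling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimal and maximal investment risk of $N$ assets under a budget, a fixed investment concentration, a ban on short selling, and any number of further strictly feasible linear inequalities. We ask which bounds on the risk have a sum-of-squares (Positivstellensatz) proof. The main result is deterministic. If the covariance matrix has bounded norm, a delocalized resolvent and a limiting spectrum without outliers, then proofs of growing degree are asymptotically no better than the Lagrange multiplier method. For independent returns with a finite fourth moment and regular, possibly non-identical, variances, this holds up to degree $N^{1/50}$. Finitely many outliers can also be treated exactly. For Gaussian returns with identical variances and more periods than assets, we find the concentration beyond which all these proofs miss the true optimum. The same theorem proves the conjecture of Bandeira, Kunisky and Wein that constant-degree sum-of-squares cannot beat the spectral bound for non-negative principal component analysis. It does so up to degree $N^{1/50}$, for all Wigner matrices with a finite fourth moment.

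**Keywords:** mean-variance model, short selling, investment concentration, Lagrange duality, sum of squares, random matrices

## 1. Introduction

In Markowitz's model [1], an investor minimizes a risk estimated from past returns. Shinzato used replica analysis to compute the extreme risks at a given budget and investment concentration, as well as the extreme concentrations at a given risk [2]. Kondor, Papp and Caccioli treated a ban on short selling by the same method [3].

Since replica analysis is not a proof, Tada, Yamamoto and Shinzato rederived the results of [2] from Lagrange multipliers and the Marčenko–Pastur law [4]. They closed by asking whether this approach remains suitable for non-identical variances and for short-selling bans or other linear inequalities.

With such inequalities the problem is a nonconvex quadratic program that can have a duality gap. The standard remedy is to replace the constant multipliers by sums of squares of polynomials and to allow products of constraints [5]. With unlimited degree this proves every valid strict bound. The question of [4] thus has two parts: when does the Lagrange method fail, and do stronger certificates then do better?

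The closest earlier work concerns non-negative principal component analysis (PCA). For a GOE matrix $W$ with spectrum $[-2,2]$, Montanari and Richard showed that the maximum of $x^TWx$ over nonnegative unit vectors tends to $\sqrt2$ [6]. Bandeira, Kunisky and Wein proved that the natural degree-two relaxation certifies only $2$. They conjectured the same for every constant degree [7, Question 5]. By contrast, Chen proved exactness of the degree-two relaxation for random quadratic programs on the simplex, where concentration is unconstrained [8].

High-degree lower bounds are known for related problems with Gaussian input. Ghosh et al. treated the Sherrington–Kirkpatrick model [9], and Diakonikolas et al. treated non-Gaussian component analysis [10]. On the hypercube there are deterministic extension theorems, by Mohanty, Raghavendra and Xu for degree four [11] and by Kunisky [12]. For the low-rank projections that arise at a spectral edge, the latter reaches degree six.

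Here we prove a deterministic theorem for one-sided constraints that reaches polynomial degree. The idea is to place a Gaussian fluctuation in the edge eigenspace, although it creates many short positions, and to add very rare large jumps. The jumps hardly change the risk. They do allow the low-order moments to be reproduced, for every small set of assets, by a distribution that almost never shorts those assets. Each term of a low-degree certificate involves only a few sign constraints, so no term detects the short positions.

Section 2 states the model and the main theorem, and Section 3 proves it. Section 4 applies it to random matrices. Section 5 gives explicit values for Gaussian returns, and Section 6 concludes.

## 2. Model setting

Let $x_{i\mu}$ be the centered return of asset $i\le N$ in period $\mu\le p$. The investment risk of a portfolio $w\in\mathbb R^N$ is
$$H(w)=\tfrac12w^TJw,\qquad J_{ij}=\frac1N\sum_{\mu=1}^p x_{i\mu}x_{j\mu}.$$
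Until Section 4.2, $J$ may be any real symmetric matrix, with eigenvalues $\lambda_1\le\dots\le\lambda_N$. We discuss minimization. Maximization follows on replacing $J$ by $-J$.

Let $e=(1,\dots,1)^T$. Let $\ell_j(w)=\beta_j+b_j^Tw/N$, with $\|b_j\|^2\le N$, be any finite family of affine functions, which may depend on $J$. Sector limits and return targets are examples. Put
$$\mathcal P=\{w:\ e^Tw=N,\quad w_i\ge0\ \ \forall i,\quad \ell_j(w)\ge0\ \ \forall j\}.$$
Both the primal and the dual problem concern the system
$$\mathcal S(\tau,\varepsilon):\qquad w\in\mathcal P,\qquad w^Tw=N\tau,\qquad H(w)\le N\varepsilon .$$
The primal problem asks for the least feasible risk $\varepsilon=\varepsilon_{\min}$ at concentration $\tau$. The dual problem asks for the largest feasible $\tau$ at a given $\varepsilon$.

We use one regularity assumption, with a constant $K\ge1$.

**Assumption $(A_K)$.** We have $\|J\|\le K$ and $\tau\le K$, and some $w^\circ$ with $e^Tw^\circ=N$ satisfies
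$$w^\circ_i\ge1/K\ \ \forall i,\qquad \ell_j(w^\circ)\ge1/K\ \ \forall j,\qquad \|w^\circ\|^2/N\le\tau-1/K.$$

When there are no $\ell_j$ and $\tau>1$, one can take $w^\circ=e$.

A **refutation of degree $D$** of $\mathcal S(\tau,\varepsilon)$ is a polynomial identity
$$-1=\sum_k f_k^2\prod_{\psi\in F_k}\psi+q_1\,(e^Tw-N)+q_2\,(w^Tw-N\tau)\tag{1}$$
in which every summand has degree at most $D$. Each $F_k$ is a possibly empty list of constraints, with repetitions allowed. The constraints $w_i$ and $\ell_j$ count as degree one, and $\varepsilon-H/N$ counts as degree two. The usual Lasserre and Schmüdgen certificates are special cases.

Let $\varepsilon_D$ be the supremum of the $\varepsilon$ that admit such a refutation. A refutation for $\varepsilon$ gives one for every smaller value, and $\varepsilon_2\le\varepsilon_3\le\dots\le\varepsilon_{\min}$.

Finally, define
$$\Lambda(\lambda)=\frac1{2N}\min_{m\in\mathcal P,\ \|m\|^2\le N\tau}\Big\{m^TJm+\lambda\,(N\tau-\|m\|^2)\Big\}.\tag{2}$$
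This function is nondecreasing and $\tau/2$-Lipschitz. Section 3.1 shows that $\Lambda(\lambda_1)$ is the bound given by the Lagrange method.

**Theorem 1.** *Assume $(A_K)$.*

*(a) We have $\varepsilon_2\ge\Lambda(\lambda_1)$. For integers $1\le k<N$ and $n\ge1$,*
$$\varepsilon_{2kn+2}\ge\Lambda(\lambda_{k+1})-K^2k/n.$$

*(b) For every $\eta\in(0,1)$ there is $\chi_0=\chi_0(K,\eta)>0$ with the following property. Let $N^{-1/2}\le\chi\le\chi_0$, and let $C$ be any symmetric matrix with*
$$0\preceq C\preceq KI,\qquad \operatorname{tr}C=N,\qquad |C_{ij}|\le\chi\quad(i\ne j).$$
*Then*
$$\varepsilon_D\le\Lambda\big(\operatorname{tr}(JC)/N\big)+\eta\qquad\text{for all }2\le D\le\chi^{-1/10}.$$

If $C$ can be chosen in the eigenspace near $\lambda_1$, the two bounds nearly meet.

The condition on the off-diagonal entries cannot be dropped. Take $w^TJw=\sum_i(w_{2i-1}+w_{2i})^2$, with no $\ell_j$. The kernel has dimension $N/2$ and $\Lambda(0)=1$, but the products $w_{2i-1}w_{2i}$ give $\varepsilon_2\ge\tau/2$.

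## 3. Lagrange multiplier method and certificates of higher degree

### 3.1 Risk bounds that can be certified

Let $\mathcal C_D$ be the cone of right-hand sides of (1) that do not use the risk constraint. Then $\mathcal C_D\,\mathcal C_{D'}\subset\mathcal C_{D+D'}$. If $H/N-c\in\mathcal C_D$ with $D\ge2$, adding $\varepsilon-H/N$ shows that $\varepsilon_D\ge c$.

Suppose a convex quadratic $f$ is at least $c$ on the feasible set of (2). Since $w^\circ$ is a Slater point, convex duality gives multipliers for which the Lagrangian minus $c$ is nonnegative on $\mathbb R^N$. A nonnegative quadratic is a sum of squares, so $f-c\in\mathcal C_2$.

Apply this to
$$f=\frac{w^T(J-\lambda I)w}{2N}+\frac{\lambda\tau}2,$$
which equals $H/N$ modulo the concentration constraint. For $\lambda=\lambda_1$ it is convex, so $\varepsilon_2\ge\Lambda(\lambda_1)$. The multiplier of the ball in (2) lowers $\lambda_1$ to an arbitrary $\theta\le\lambda_1$. Hence $\Lambda(\lambda_1)$ is exactly the dual value used in [4], with multipliers added for the linear inequalities.

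Now let $\lambda=\lambda_{k+1}$. We use the familiar idea of enumerating a few nonconvex directions [13]. Let $v_1,\dots,v_k$ be the first $k$ orthonormal eigenvectors, and put
$$s_l=v_l^Tw/\sqrt{N\tau},\qquad c_l=\lambda-\lambda_l\in[0,2K].$$
For every $\sigma\in\mathbb R^k$, the quadratic $f+\frac\tau2\sum_lc_l(s_l-\sigma_l)^2$ is convex. Therefore
$$f-\Lambda(\lambda)+\frac\tau2\sum_lc_l(s_l-\sigma_l)^2\in\mathcal C_2.\tag{3}$$
Also $1\pm s_l=\frac12(1\pm s_l)^2+\frac12(1-s_l^2)\in\mathcal C_2$, because $1-s_l^2$ is a sum of squares modulo the concentration constraint.

Let the $\sigma_l$ be independent, each the average of $n$ independent signs of mean $s_l$. The probability of each value of $\sigma$ is a positive multiple of a product of $kn$ factors $1\pm s_l$, so it lies in $\mathcal C_{2kn}$. Averaging (3) with these polynomial weights gives
$$f-\Lambda(\lambda)+\frac{\tau}{2n}\sum_lc_l(1-s_l^2)\in\mathcal C_{2kn+2}.$$
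Adding multiples of the squares $s_l^2$ proves Theorem 1(a). ∎

### 3.2 Short positions that polynomials cannot detect

We start in one dimension. After a perturbation of small variance, a Gaussian has the same low moments as a variable that is almost nonnegative.

**Lemma 1.** *Let $n\ge2$, $0<a\le1$ and $L\ge10n^3/a$. Let $\gamma$ be standard normal. There are random variables $\xi$ and $X$ with values in $[-a,L]$, with $\xi$ independent of $\gamma$, such that:*

1. *$E(\gamma+\xi)^k=EX^k$ for all $k\le n$;*
2. *$E\xi^2\le160\,n^7/(aL)$;*
3. *$\xi$ takes finitely many values, each with probability at least $L^{-3}$.*

The proof is in Appendix A. Matching moments with a Gaussian is a standard source of statistical-query lower bounds [14]. Here we apply it along the columns of a given matrix.

**Lemma 2.** *Fix $\kappa\ge1$ and $a\in(0,1]$, and let $\chi$ be sufficiently small in terms of these. Suppose $\chi\ge N^{-1/2}$ and $2\le D\le\chi^{-1/10}$. Let $\Gamma\succeq0$ be an $N\times N$ matrix with unit diagonal, $\|\Gamma\|\le\kappa$, and $|\Gamma_{ij}|\le\kappa\chi$ for $i\ne j$.*

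*For each $S\subset\{1,\dots,N\}$ with $|S|\le D$ there is a random vector $y^S$, coupled to a Gaussian vector $g\sim\mathcal N(0,(1+\kappa D\chi)\Gamma)$, such that:*

*(i) the moments of $y^S$ up to degree $2D$ do not depend on $S$;*

*(ii) $Ef(y^S)^4\le\chi^{-2D}\,(Ef(y^S)^2)^2$ for every polynomial $f$ of degree at most $D/2$;*

*(iii) $\|y^S_i\|_{L^q}\le\sqrt q/\chi$ for all $i$ and all $q\ge2$;*

*(iv) outside an event of probability at most $\exp(-c\chi^{-0.15})$, where $c=c(\kappa,a)>0$,*
$$y^S_i\ge-2a\quad(i\in S),\qquad \|y^S-g\|^2\le\chi^{0.1}N.$$

*Proof.* Use Lemma 1 with $n=2D$ and $L=\chi^{-0.85}$. Then $v:=E\xi^2=O(\chi^{0.15})$. Let $\bar\xi_j$ and $\bar X_j$ be independent copies of $\xi-E\xi$ and $X-E\xi$. They are centered and bounded by $2L$. Write $\Gamma_j$ for the $j$th column of $\Gamma$.

The principal submatrix of $\Gamma$ on $S$ has norm at most $1+\kappa D\chi$. Hence
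$$(1+\kappa D\chi)\Gamma-\sum_{j\in S}\Gamma_j\Gamma_j^T\succeq0.$$
Let $g^0$ be a centered Gaussian with this covariance, and let the $\gamma_j$ be standard normal. Take all these variables independent. Set
$$g=g^0+\sum_{j\in S}\Gamma_j\gamma_j,\qquad y^S=g^0+\sum_{j\in S}\Gamma_j\bar X_j+\sum_{j\notin S}\Gamma_j\bar\xi_j.$$

(i) Replacing each $\bar X_j$ by $\gamma_j+\bar\xi_j$ preserves all moments up to degree $2D$. It turns $y^S$ into $g+\Gamma\bar\xi$, whose law does not depend on $S$.

(ii) By (i) we may take $S=\emptyset$. We use hypercontractivity [15, Chapter 10] in the following form. On a product of finite probability spaces whose atoms all have mass at least $\varrho$, a sum $F$ of functions of at most $k$ coordinates satisfies $EF^4\le(9/\varrho)^k(EF^2)^2$. For polynomials, Gaussian coordinates are included as limits of normalized sums of signs. Take $\varrho=\chi^3$ and $k\le D/2$.

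(iii) We have $\sum_j\Gamma_{ij}^2\le\kappa$. By Hoeffding's lemma, $y_i^S$ is sub-Gaussian with parameter $O(L)=o(1/\chi)$.

(iv) For $i\in S$,
$$y_i^S=\bar X_i+\sum_{j\in S\setminus\{i\}}\Gamma_{ij}\bar X_j+g_i^0+\sum_{j\notin S}\Gamma_{ij}\bar\xi_j.$$
The first term is at least $-a-\sqrt v$. The second is $O(D\chi L)=O(\chi^{0.05})$. The third is Gaussian with variance at most $\kappa D\chi$. The fourth has variance $O(\chi^{0.15})$, and its summands are $O(\chi L)=O(\chi^{0.15})$. Bernstein's inequality and a union bound over $S$ give the first assertion.

For the second assertion,
$$\|y^S-g\|^2\le\kappa^2\Big(8DL^2+2\sum_{j\in S}\gamma_j^2+\sum_j\bar\xi_j^2\Big).$$
Here $DL^2\le\chi^{0.2}N$, and $\sum_{j\in S}\gamma_j^2\le1/\chi$ except with probability $e^{-c/\chi}$. Since $e^x\le1+2x$ on $[0,1]$,
$$P\Big(\sum_j\bar\xi_j^2>\chi^{0.12}N\Big)\le\exp\Big(-\frac{(\chi^{0.12}-2v)N}{4L^2}\Big)\le\exp(-\chi^{-0.18}/8).$$
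These bounds prove (iv). ∎

### 3.3 Risk bounds that cannot be certified

We prove Theorem 1(b) by constructing a linear functional that is negative on the left side of (1) and nonnegative on the right side. Constants below depend only on $K$ and $\eta$. The notation $o(1)$ refers to $\chi\to0$, uniformly in all other data.

**Step 1: moving to the interior.** Put $\lambda=\operatorname{tr}(JC)/N$, and let $m$ attain (2). For $\delta\in(0,\eta]$ define
$$m'=(1-\delta)m+\delta w^\circ,\quad C'=(1-\delta)C+\delta I,\quad a=\frac{\delta}{8K^2},\quad t=\tau-\frac{\|m'\|^2}N-a^2.$$
Then $m_i'\ge\delta/K$, $\ell_j(m')\ge\delta/K$ and $0<t\le K$. The number
$$\varepsilon_*=\frac{m'^TJm'+t\operatorname{tr}(JC')}{2N}$$
differs from $\Lambda(\lambda)$ by $O(\delta)$, with a constant depending only on $K$. Fix $\delta=\delta(K,\eta)$ so that $\varepsilon_*\le\Lambda(\lambda)+\eta/2$. It suffices to exclude a refutation at $\varepsilon=\varepsilon_*+\eta/2$.

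Write $tC'=B\Gamma B$, where $B=\operatorname{diag}(\sqrt{tC'_{ii}})$. Then $\|B\|\le K$, and Lemma 2 applies to $\Gamma$ with $\kappa=K/\delta$.

**Step 2: imposing the equalities exactly.** Choose an extreme point $z$ of
$$\{z\in[-1,1]^N:\ z\perp e,\ z\perp m'\}.$$
At most two of its coordinates lie in $(-1,1)$, so $\|z\|^2\ge N-2$. Let $\Pi$ be the orthogonal projection onto $\{e,z\}^\perp$, and define
$$w(y,r)=m'+\Pi By+rz,\qquad h(y)=\frac{N\tau-\|m'+\Pi By\|^2}{\|z\|^2}.$$
We always have $e^Tw=N$. We also have $w^Tw=N\tau$ whenever $r^2=h(y)$, even if $r$ is imaginary.

For a polynomial $\Phi(w)$ of degree at most $D$, put
$$\Phi^\sharp(y)=\frac12\sum_\pm\Phi\big(w(y,\pm\sqrt{h(y)})\big).$$
Odd powers of the root cancel, so $\Phi^\sharp$ is a real polynomial of degree at most $D$. Define
$$\tilde E\,\Phi=E\,\Phi^\sharp(y^S).$$
By Lemma 2(i), this does not depend on $S$. The functional satisfies $\tilde E1=1$ and annihilates the last two terms of (1). It remains to prove that every other term satisfies
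$$\tilde E\,\Phi\ge0,\qquad \Phi=f^2\prod_{\psi\in F}\psi.\tag{4}$$

**Step 3: the good event.** Take $S=\{i:w_i\in F\}$ and write $y=y^S$. After multiplication by positive constants, the factors in $F$ are among
$$w_i/m'_i,\qquad \ell_j/\ell_j(m'),\qquad 2(\varepsilon-H/N)/\eta.\tag{5}$$

We use the standard Gaussian tail bounds for linear and quadratic forms. If $\|b\|^2=O(N)$ and $\|A\|=O(1)$, then each of $|b^Tg|$ and $|g^TAg-Eg^TAg|$ is at most $\chi^{1/2}N$, except with probability $2e^{-c\chi N}\le2e^{-c/\chi}$. Apply this to $\|g\|^2$ and to the $D+O(1)$ forms that occur below, and combine it with Lemma 2(iv).

We obtain an event $\mathcal G$ with $P(\mathcal G^c)\le\exp(-c\chi^{-0.15})$, on which:

- $e^TBy/N$, $z^TBy/N$, and $b_j^T\Pi By/N$ for $\ell_j\in F$, are all $o(1)$;
- $\|m'+\Pi By\|^2/N=\tau-a^2+o(1)$;
- $H(m'+\Pi By)/N=\varepsilon_*+o(1)$;
- $y_i\ge-2a$ for $i\in S$.

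In computing the Gaussian means we used that $I-\Pi$ has rank two.

On $\mathcal G$ we have $h=a^2+o(1)$, so both roots $r$ are real. For either root,
$$w_i\ge m_i'-3aK-o(1)\quad(i\in S),\qquad \ell_j(w)\ge\ell_j(m')-a-o(1)\quad(\ell_j\in F),$$
$$H(w)/N\le\varepsilon_*+K^{3/2}a+o(1).$$
By the choice of $a$, each factor (5) that occurs in $F$ is at least $1/2$.

Reduce $f(w(y,r))$ modulo $r^2=h(y)$ to $f_0(y)+rf_1(y)$. Both $f_0$ and $f_1$ have degree at most $D/2$. With $V=f_0^2+f_1^2$, we get
$$\Phi^\sharp\ge2^{-D}(f_0^2+hf_1^2)\ge2^{-D-1}a^2V\qquad\text{on }\mathcal G.$$

**Step 4: the remaining event.** For every $y$ and either complex root $r$, we have $|f|^2\le(1+|h|)V$. Both $1+|h|$ and the modulus of each factor (5) are at most $c'(1+|y_i|+\|y\|^2/N)$ for a suitable index $i$, where $c'\ge1$ is a constant. Hence $|\Phi^\sharp|\le QV$, where $Q\ge1$ is a product of at most $D+1$ such expressions.

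Lemma 2(iii) and Hölder's inequality give $\|Q\|_{L^4}\le\chi^{-3(D+1)}$. Lemma 2(ii) gives $\|V\|_{L^2}\le\chi^{-D}EV$. Therefore
$$\tilde E\,\Phi\ \ge\ 2^{-D-1}a^2\,EV-2E[\mathbf 1_{\mathcal G^c}QV]\ \ge\ \Big(2^{-D-1}a^2-2P(\mathcal G^c)^{1/4}\chi^{-4D-3}\Big)EV.$$
Since $D\log(1/\chi)=o(\chi^{-0.15})$, the bracket is positive for small $\chi$. This proves (4).

Applying $\tilde E$ to (1) would now give $-1\ge0$. So there is no refutation, and Theorem 1(b) follows. ∎

## 4. Random matrix approach

### 4.1 A criterion in terms of the resolvent

Write $G(z)=(J-zI)^{-1}$ for nonreal $z$.

**Theorem 2.** *Consider a sequence of problems satisfying $(A_K)$ with fixed $K$. Suppose the empirical spectral distribution of $J$ converges to a law $\rho$ whose support has lower endpoint $\lambda_-$. Suppose that $N^{-1/2}\le\chi_N\to0$ and that, for every nonreal $z$,*
$$\frac1N\sum_{i\ne j}|G_{ij}(z)|^4=o(\chi_N^4).\tag{6}$$

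*(a) If $\lambda_1\to\lambda_-$, then $\varepsilon_D-\Lambda(\lambda_1)\to0$ uniformly over $2\le D\le\chi_N^{-1/10}$.*

*(b) If $\lambda_{k+1}\to\lambda_-$ for some fixed $k$, then $\varepsilon_D-\Lambda(\lambda_-)\to0$ whenever $D\to\infty$ and $D\le\chi_N^{-1/10}$.*

*If the hypotheses hold in probability, so do the conclusions.*

*Proof.* The lower bounds follow from Theorem 1(a).

For the upper bound, fix $\eta>0$. Finite positive combinations of Poisson kernels $\operatorname{Im}(\lambda-z)^{-1}$, with $\operatorname{Im}z>0$, approximate every nonnegative continuous function uniformly on $[-K,K]$. Choose such a combination $f$ with
$$\int f\,d\rho=1,\qquad\int\lambda f\,d\rho\le\lambda_-+\eta.$$
By (6), only $o(N)$ off-diagonal entries of $f(J)$ exceed $\chi_N/2$ in modulus. Set all rows and columns containing them to zero. This preserves positive semidefiniteness and changes $f(J)$ by a matrix of bounded norm and rank $o(N)$.

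Rescale the result to have trace $N$ and call it $C$. For large $N$,
$$\|C\|\le2\|f\|_\infty,\qquad |C_{ij}|\le\chi_N\ \ (i\neq j),\qquad\operatorname{tr}(JC)/N\le\lambda_-+2\eta.$$
Theorem 1(b), with $K$ enlarged, gives $\varepsilon_D\le\Lambda(\lambda_-)+(\tau+1)\eta$.

For each $\eta$ only finitely many values of $z$ were used, so the argument also applies in probability. ∎

### 4.2 Returns with non-identical variances

**Theorem 3.** *Let $x_{i\mu}=\sqrt{s_i}\,\zeta_{i\mu}$, where the $\zeta_{i\mu}$ are i.i.d. with a fixed law of mean zero, variance one and finite fourth moment. Let $p/N\to\alpha\in(0,\infty)$. Suppose the empirical law of the $s_i$ converges to a compactly supported law on $(0,\infty)$, and that $\min_is_i$ and $\max_is_i$ converge to the endpoints of its support. Suppose $\tau$ and the constraints satisfy $(A_K)$ for some fixed $K$.*

*Then*
$$\max_{2\le D\le N^{1/50}}|\varepsilon_D-\Lambda(\lambda_1)|\to0\quad\text{in probability},$$
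*for both the minimal and the maximal risk. If any symmetric matrix of bounded rank and bounded norm is added to $J$, the conclusion of Theorem 2(b) holds in probability with $\chi_N=N^{-1/5}$.*

*Proof.* Under these assumptions the spectral distribution converges, and $\lambda_N$ tends to the upper end of the limiting support. For $\alpha>1$, $\lambda_1$ tends to the lower end [16]. For $\alpha\le1$ the lower end is $0$, by comparison with the Marčenko–Pastur law, and $J\succeq0$ gives the same conclusion.

It remains to check (6). Let superscripts denote deletion of rows and columns. The Schur complement formula gives
$$G_{ij}=-G_{ii}G^{(i)}_{jj}\Big(J_{ij}-\sum_{k,l\notin\{i,j\}}J_{ik}G^{(ij)}_{kl}J_{lj}\Big).\tag{7}$$
The two diagonal factors are at most $1/|\operatorname{Im}z|$ in modulus.

Let $x_i\in\mathbb R^p$ be the returns of asset $i$, and let $Y$ have rows $x_k^T/\sqrt N$ for $k\ne i,j$. The bracket in (7) equals $x_i^TAx_j/N$, where $A=-z(Y^TY-z)^{-1}$ has bounded norm and is independent of $x_i$ and $x_j$.

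The fourth-moment assumption gives $E|u^Tx_i|^4=O(\|u\|^4)$. Applying this first to $x_j$ and then to $x_i$ yields
$$E|x_i^TAx_j|^4=O(E\|A\|_F^4)=O(N^2).$$
Thus the left side of (6) has expectation $O(1/N)$, and we may take $\chi_N=N^{-1/5}$.

A perturbation of bounded rank $k$ changes $G$ by $O(1)$ in Frobenius norm, so it preserves (6). By interlacing, the $(k+1)$st eigenvalue from either end still converges to the edge. ∎

### 4.3 Non-negative principal component analysis

**Corollary 4.** *Let $W$ be a real Wigner matrix. That is, the entries of $\sqrt N\,W$ on and above the diagonal are independent and centered, with one fixed law on the diagonal and one fixed law of variance one off it. Suppose both laws have a finite fourth moment.*

*For every $\eta>0$, with probability tending to one, the system*
$$x_i\ge0\ \ \forall i,\qquad\|x\|^2=1,\qquad x^TWx\ge2-\eta$$
*has no refutation of degree at most $N^{1/50}$, even when all products of the inequalities are allowed.*

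*Proof.* Take $J=-W$. The semicircle law holds, and the extreme eigenvalues tend to $\pm2$ [17]. The bracket in (7) is one matrix entry minus a bilinear form in two independent rows. It again has fourth moment $O(N^{-2})$, so Theorem 2 applies with $\chi_N=N^{-1/5}$.

Choosing $m=e$ in (2) gives $\Lambda(-2)\le2-\tau+o(1)$. Hence, for fixed $\tau>1$, the system $\mathcal S(\tau,3-\tau)$ has no refutation of the stated degree with probability tending to one.

Under $w=\sqrt{N\tau}\,x$, its risk constraint reads $x^TWx\ge2-6/\tau$. Take $\tau>\max(1,6/\eta)$. Dropping the budget constraint cannot create a refutation. ∎

For the GOE, this proves the conjecture in [7, Question 5].

## 5. Explicit values for Gaussian returns

In this section the returns are standard normal, $\alpha>1$, and there are no $\ell_j$. The spectral edges are $\lambda_\pm=(\sqrt\alpha\pm1)^2$.

For a standard normal $\gamma$ with density $\varphi$, put
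$$M_0(s)=P(\gamma>s),\qquad M_1(s)=E(\gamma-s)_+,\qquad M_2(s)=E(\gamma-s)_+^2.$$
Then $M_1'=-M_0$, $M_2'=-2M_1$, $M_1=\varphi-sM_0$ and $M_2=M_0-sM_1$. By Cauchy–Schwarz, $M_2/M_1^2$ increases strictly from $1$ to $\infty$. It equals $\pi$ at $s=0$. For $\tau>1$, define $s$, $\omega$ and $\mathcal E_\pm$ by
$$\tau=\frac{M_2}{M_1^2},\qquad\omega=\frac{M_0}{M_1},\qquad \mathcal E_\pm(\tau)=\tfrac12\big(\sqrt{\alpha\tau}\pm\omega\big)^2.$$
At $\tau=1$ put $\omega=0$, which is the limiting value. The formulas of [4], where short selling is allowed, have $\sqrt{\tau-1}$ in place of $\omega$.

**Theorem 5.** *Each equation $2\mathcal E_\pm'(\tau)=\lambda_\pm$ has a unique solution $\tau_\pm$, and $\tau_\pm\in(1,\pi)$. Put*
$$\mathcal L_\pm(\tau)=\begin{cases}\mathcal E_\pm(\tau),&\tau\le\tau_\pm,\\ \mathcal E_\pm(\tau_\pm)+\frac12\lambda_\pm(\tau-\tau_\pm),&\tau>\tau_\pm.\end{cases}$$
*For fixed $\tau>1$, the following hold, with limits taken in probability.*

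*(a) The true extremes satisfy $\varepsilon_{\min}\ge\mathcal E_-(\tau)-o(1)$ and $\varepsilon_{\max}\le\mathcal E_+(\tau)+o(1)$. For $\tau\le\pi$ they converge to these values.*

*(b) For $2\le D\le N^{1/50}$, the best lower and upper risk bounds of degree $D$ converge to $\mathcal L_-(\tau)$ and $\mathcal L_+(\tau)$, respectively.*

*(c) These bounds are asymptotically exact if and only if $\tau\le\tau_-$ and $\tau\le\tau_+$, respectively.*

*Proof.* For (a) we combine a comparison inequality with message passing, following [6]. Gordon's theorem [18] concerns a compact set $T$ of vectors of norm $R$ and a standard Gaussian $p\times N$ matrix $Z$. It places the expectations of both $\min_T\|Zw\|$ and $\max_T\|Zw\|$ between the two numbers
$$R\,E\|g_p\|\pm E\max_{w\in T}g_N^Tw,$$
where $g_p$ and $g_N$ are standard Gaussian vectors. Every feasible portfolio satisfies
$$g_N^Tw\le sN+\sqrt{N\tau}\,\|(g_N-se)_+\|.$$
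The expectation of the right side is at most $N(s+M_2/M_1)=N\omega$. Gaussian concentration now gives the inequalities in (a). Appendix B shows that they are attained for $\tau\le\pi$.

These inequalities are uniform over bounded ranges of concentration. Indeed, contracting a portfolio slightly towards $e$ moves its concentration to a fixed fine grid and changes its risk only slightly.

Next put $u=\sqrt{M_2}$ and $v=M_0/\sqrt{M_2}$. Since $M_0=E\gamma(\gamma-s)_+$, we have $v<1$. Differentiation gives $d\omega/d\tau=M_1/2$, and hence
$$2\mathcal E_\pm'=(\sqrt\alpha\pm u)(\sqrt\alpha\pm v),\qquad
\frac{d}{ds}\,2\mathcal E'_\pm=-\varphi\mp\frac{\sqrt\alpha}{u}\Big[\varphi+M_1\Big(1-\frac{M_0}{M_2}\Big)\Big].$$

For $s\ge0$ we have $u,v<1$, so $2\mathcal E_-'>\lambda_-$ and $2\mathcal E_+'<\lambda_+$.

For $s\le0$ we have $M_0\le M_2$, so $2\mathcal E'_+$ decreases strictly from $+\infty$. The function $u$ is decreasing. The slope $2\mathcal E_-'$ is nonpositive while $u\ge\sqrt\alpha$ and strictly increasing afterwards.

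Each slope therefore crosses its edge value exactly once, at some $s<0$. This proves the claim about $\tau_\pm$. It also shows that $\mathcal L_-<\mathcal E_-$ beyond $\tau_-$ and $\mathcal L_+>\mathcal E_+$ beyond $\tau_+$.

Finally, (2) can be written as
$$\Lambda(\lambda_1)=\min_{1\le\tau'\le\tau}\Big\{\varepsilon_{\min}(\tau')+\tfrac12\lambda_1(\tau-\tau')\Big\}.$$
With $\mathcal E_-$ and $\lambda_-$ in place of $\varepsilon_{\min}$ and $\lambda_1$, the minimum occurs at $\tau'=\min(\tau,\tau_-)<\pi$. At that point the bound in (a) is attained. Thus $\Lambda(\lambda_1)\to\mathcal L_-(\tau)$. The maximal risk is treated in the same way. Theorem 3 now gives (b), and (c) follows. ∎

For $\alpha=2$, the value simulated in [4], these formulas give $\tau_-\approx1.86$ and $\tau_+\approx1.54$. At $\tau=\pi$ the limiting risks per asset are as follows.

| Quantity | Value |
|---|---|
| Minimum with short selling allowed | $0.544$ |
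| Best lower bound under the ban, degrees $2$ to $N^{1/50}$ | $0.656$ |
| True minimum under the ban | $\pi/4\approx0.785$ |

As $\tau\to\infty$, the ratio $\mathcal E_-/\mathcal L_-$ tends to $\alpha/(\sqrt\alpha-1)^2$. This is about $11.7$ for $\alpha=2$.

The dual problem has a corresponding gap. Fix a risk limit $\varepsilon>\mathcal E_-(\tau_-)$. A certificate that the concentration is at most $\tau_0$ refutes $\mathcal S(\tau,\varepsilon)$ for every $\tau>\tau_0$. So, with probability tending to one, no certificate of degree at most $N^{1/50}$ exists for a fixed $\tau_0$ below
$$\tau_-+\frac{2(\varepsilon-\mathcal E_-(\tau_-))}{\lambda_-}.$$
The true concentration is at most $2\varepsilon/\lambda_1$, so the uniform form of (a) applies. It bounds the true maximum asymptotically by the root of $\mathcal E_-(\tau)=\varepsilon$ above $\tau_-$, which is strictly smaller.

## 6. Conclusion and future work

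For Gaussian returns with identical variances and $\alpha>1$, the Lagrange method of [4] survives a ban on short selling only up to an explicit concentration. Between that threshold and $\tau=\pi$, a simple iteration finds nearly optimal portfolios, but no certificate of degree up to $N^{1/50}$ proves their near-optimality. Higher degree brings no asymptotic gain for any of the matrices in Theorem 2(a), random or not. These include the non-Gaussian markets with non-identical variances of Theorem 3.

The results concern certificates of the form (1), not all algorithms, and they require large $N$. The exponents have not been optimized. The evidence in [7] suggests that, for Gaussian matrices, the right degree is nearly linear in $N$. We have not determined the true Gaussian optimum for $\tau>\pi$. It would also be useful to treat strongly correlated groups of assets, where the example after Theorem 1 shows that products of constraints do help.

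## Appendix A. Proof of Lemma 1

Markov's inequality for polynomials was used for Positivstellensatz degree bounds by Stengle [19]. The skewed two-point law below also appears in [7].

Put $I=[-a,L]$, $u=2n^2/L$ and $q=4u^3/a$. The hypothesis gives $u\le a/(5n)$, so $5nu^2\le1/4$ and $5nq\le1/2$.

Let $x_0,\dots,x_{4n}$ be the images of $\cos(\pi l/4n)$ under the affine map from $[-1,1]$ onto $I$. Let $\xi$ equal each $x_l$ with probability $q$, and $0$ with the remaining probability. Then $E\xi^2\le5nqL^2=160n^7/(aL)$ and $q\ge L^{-3}$. This proves statements 2 and 3.

Let $f$ have degree at most $n$, with $f\ge0$ on $I$ and $\max_If=1$. Bernstein's inequality for trigonometric polynomials gives
$$\max_lf(x_l)\ge1-\pi/8>1/2.$$
Markov's inequality gives $|f^{(k)}|\le u^k$ on $I$. By Taylor's formula,
$$|Ef(x_l+\gamma)-f(x_l)|\le e^{u^2/2}-1\le u^2.$$

Let $\zeta\in\{-a,1/a\}\subset I$ have mean $0$ and variance $1$. Then $|E\zeta^k|\le a^{2-k}$ for $k\ge2$. Expanding $f$ at $0$, the terms of order at most two cancel, so
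$$|Ef(\gamma)-Ef(\zeta)|\le\sum_{k\ge3}\frac{u^ka^{2-k}}{k!}+\Big(e^{u^2/2}-1-\frac{u^2}2\Big)\le\frac{u^3}a.$$
Since $Ef(\zeta)\ge0$, it follows that
$$Ef(\gamma+\xi)\ge-\frac{u^3}a+q\Big(\frac12-5nu^2\Big)\ge0.$$

By the separation theorem, the first $n$ moments of $\gamma+\xi$ lie in the convex hull of the compact curve $\{(x,\dots,x^n):x\in I\}$. They are therefore the moments of a random variable $X\in I$. ∎

## Appendix B. Attaining $\mathcal E_\pm(\tau)$ for $\tau\le\pi$

Write $J=Z^TZ$, where $Z$ is now $p\times N$ with independent $\mathcal N(0,1/N)$ entries. Put $f(x)=(x-s)_+/M_1$ and $b=\pm(\alpha\tau)^{-1/2}$. Then $Ef(\gamma)=1$, $Ef(\gamma)^2=\tau$ and $Ef'(\gamma)=\omega$.

Start from an independent standard Gaussian vector $h^0$ and $r^{-1}=0$, and iterate
$$w^k=f(h^k),\qquad r^k=Zw^k-\omega b\,r^{k-1},\qquad h^{k+1}=b\,(Z^Tr^k-\alpha w^k).$$

The state evolution theorem for Lipschitz message passing [20] applies for any fixed number of steps. It says that the joint empirical laws of the $h^k$, and those of the $r^k$, converge in probability, together with second moments. The limits are centered Gaussian families $(\mathsf h_k)$ and $(\mathsf r_k)$ with
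$$E\,\mathsf r_k\mathsf r_l=Ef(\mathsf h_k)f(\mathsf h_l),\qquad E\,\mathsf h_{k+1}\mathsf h_{l+1}=E\,\mathsf r_k\mathsf r_l/\tau,$$
and $\mathsf h_0$ is independent of the later $\mathsf h_k$.

Thus each $\mathsf h_k$ is standard normal. The correlations $c_k=E\,\mathsf h_k\mathsf h_{k+1}$ satisfy $c_0=0$ and $c_k=\Psi(c_{k-1})$. Here $\Psi(c)=Ef(\gamma)f(\gamma')/\tau$ for standard normals $\gamma,\gamma'$ of correlation $c$.

The Hermite expansion shows that $\Psi$ is a power series with nonnegative coefficients. It satisfies
$$\Psi(0)=1/\tau,\qquad\Psi(1)=1,\qquad\Psi'(1)=M_0/M_2.$$
It is strictly convex because $f$ is not affine. If $\tau\le\pi$, then $s\le0$, so $\Psi'(1)\le1$. Hence $\Psi(c)>c$ on $[0,1)$, and $c_k\to1$.

Since $Zw^k=r^k+\omega b\,r^{k-1}$,
$$\lim_{k\to\infty}\lim_{N\to\infty}\frac{H(w^k)}N=\lim_{k\to\infty}\frac\tau2\big(1+2\omega b\,c_k+\omega^2b^2\big)=\mathcal E_\pm(\tau).$$

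It remains to make the constraints exact. The function $M_2/M_1^2$ is continuous and strictly increasing. So an $o(1)$ change of the threshold $s$ in the last step, followed by rescaling, gives budget exactly $N$ and concentration exactly $\tau$. This moves $w^k$ by $o(\sqrt N)$ and does not change the limit. ∎
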